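\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}

\title{Sharp estimates for clustering sliding windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alexeev, Luo, Mixon and Zhang proved that spectral clustering with two clusters turns the short sliding windows of a timeseries into nearly constant centroids.
We replace their bound by less than its square, and we prove a second-order flatness bound for any number of clusters, for both $k$-means and spectral clustering.
For simple random walk, we find the exact order of flatness at every window length.
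We also extend their sine wave theorem to any number of clusters, and we determine when the optimal clusters of a random walk are intervals with high probability.
\end{abstract}

\section{Introduction}

A popular way to search a timeseries $x(0),\ldots,x(m-1)$ for recurring shapes is to cluster its $n=m-w+1$ \textit{sliding windows}
\[
x_s:=\left[\begin{array}{cccc}x(s)&x(s+1)&\cdots&x(s+w-1)\end{array}\right]^\top\in\mathbb{R}^w.
\]
Keogh and Lin~\cite{KL} discovered that the resulting centroids tend to say little about the data, and that they often look like sine waves.
Id\'e~\cite{Ide} and Fujimaki, Hirose and Nakata~\cite{FHN} gave spectral explanations for these sine waves, and Mixon, Needham and Willey~\cite{MNW} recently revisited the experiment by clustering in an orbit space.

The work closest to ours is by Alexeev, Luo, Mixon and Zhang~\cite{ALMZ}.
Their first theorem says that if one pads $x$ with $w-1$ zeros on each side, then the mean window $\mu$ is constant, and for $k=2$ clusters, the centroids $\hat\mu_i$ of spectral clustering satisfy
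\begin{equation}
\label{eq.old}
\frac{\|P\hat\mu_i\|_2^2}{\|\hat\mu_i-\mu\|_2^2}
\leq\beta:=\frac{8w^2\|x\|_\infty^2+w^3m\|x\|_{\operatorname{Lip}}^2}{\|x-\overline{x}1\|_2^2}.
\end{equation}
Here, $P$ projects orthogonally to the all-ones vector $1$, $\overline x$ is the average of $x$, and $\|x\|_{\operatorname{Lip}}$ is its largest absolute increment.
For a random walk, this gives flat centroids when $w\ll m^{1/3}$.
They also show that a noisy sine wave has nearly sinusoidal spectral centroids when $k=3$, and that intervals minimize the \textit{expected} $k$-means cost of a random walk.
They ask how to control optimal centroids for larger $k$.

Our main result, in Section~2, is a flatness bound for every $k$ that is quadratic in the oscillation of the windows.
In the setting of~\eqref{eq.old}, we replace $\beta$ by $(\beta/w)^2$.
For simple random walk, we show that the $k$-means centroids are flat precisely when $w\ll m$, and we find the exact rate.
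Section~3 treats sine waves for every $k$ and under much stronger noise.
Section~4 passes from the expected cost to the actual cost: the optimal clusters are intervals with probability tending to $1$ if and only if $w/m\to1$.
Section~5 lists what remains open.

We write $[p]:=\{0,\ldots,p-1\}$ and assume $2\leq k\leq n$.
On $\mathbb{R}^w$, we use the normalized inner product $\langle u,v\rangle:=u^\top v/w$ and its norm $\|v\|:=\|v\|_2/\sqrt w$.
The seminorm $\osc(v):=\max_tv(t)-\min_tv(t)$ satisfies $\|Pv\|\leq\osc(v)/2$.
Given vectors $\{v_s\}_{s\in[n]}$, a partition $C_1\sqcup\cdots\sqcup C_k=[n]$ with sizes $n_i\geq1$ and centroids $c_i$ is \textit{optimal} if it minimizes the \textit{cost} $\sum_i\sum_{s\in C_i}\|v_s-c_i\|^2$.
We use two standard facts.
In an optimal partition, every point is at least as close to its own centroid as to any other.
Also, merging disjoint sets $S$ and $T$ with centroids $c_S$ and $c_T$ raises the cost by
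\begin{equation}
\label{eq.merge}
\frac{|S||T|}{|S|+|T|}\|c_S-c_T\|^2.
\end{equation}
We reserve $\mu_i$ for the mean of $x_s$ over $C_i$ and $\mu$ for the mean of all windows.
By \textit{$k$-means}, we mean any optimal partition for $\{x_s\}$.
By \textit{spectral clustering} (for $k\leq w+1$), we mean any optimal partition for $\{Qx_s\}$, where $Q$ projects onto $k-1$ leading principal directions; its centroids are $\hat\mu_i:=\mu+Q(\mu_i-\mu)$.

\section{Optimal centroids are flat to second order}

Consider the slow wave $x(t)=\sin\frac{2\pi t}{p}$ with $w\ll p$.
Each window oscillates by at most $2\pi w/p$, and so the same is true of any average of windows.
One might hope for more, since a cluster should contain about as many rising windows as falling ones.
In this section, we show that optimality forces such cancellation for every timeseries.

Put $R:=\osc(x)$ and $\omega_s:=\osc(x_s)$, let $\overline\omega$ be the average of the $\omega_s$, and let $y_s$ be the average coordinate of $x_s$.
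For $\omega>0$, define
\[
E_\omega:=\sum_{s:\,\omega_s>\omega}\omega_s,
\qquad
\rho:=\min_{A\subseteq\mathbb{R},\ |A|=k-1}\ \frac1n\sum_{s\in[n]}\dist(y_s,A).
\]
Thus, $E_\omega$ accounts for exceptional windows, and it vanishes if $\omega\geq\max_s\omega_s$.
The spread $\rho$ is positive as soon as the $y_s$ take $k$ different values.
An upper bound with a vanishing denominator is to be read as $\infty$.

\begin{theorem}
\label{thm.flat}
Apply $k$-means to the windows of any nonconstant timeseries $x$, and put $\Delta:=\min_{i\neq j}\|\mu_i-\mu_j\|$ and $n_{\min}:=\min_in_i$.
\begin{itemize}
\item[(a)]
For every $i$ and every $\omega>0$,
\[
\osc(\mu_i)\leq\frac{250\,\omega^2}{\Delta}+\frac{wR+2E_\omega}{n_{\min}}.
\]
\item[(b)]
We have $\Delta\geq2\rho/\sqrt k$ and $n_{\min}\geq n\rho^2/(kR^2)$, and consequently
\[
\osc(\mu_i)\leq\frac{125\sqrt k\,\omega^2}{\rho}+\frac{kR^2}{\rho^2}\cdot\frac{wR+2E_\omega}{n}.
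\]
\end{itemize}
\end{theorem}

No padding is needed here, though it is allowed: fewer than $2w$ windows meet the padding, and they add at most $2wR$ to $E_\omega$.

For fixed $k$, both the $\omega^2$ term and the $wR$ term have the correct order.
For the slow wave with $3\leq w=o(p)$ and $n\geq p^2/w$, we have $\rho\asymp1$, and taking $\omega=2\pi w/p$ gives $\osc(\mu_i)=O(w^2/p^2)$.
Conversely, put $h:=\lfloor\frac{w-1}2\rfloor$.
Every window, and hence every centroid, satisfies $2v(h)-v(0)-v(2h)=4\sin^2(\pi h/p)\,v(h)$.
Some centroid has $|\mu_i(h)|\geq\Delta/2-\omega$, and so its oscillation is of order $w^2/p^2$, however large $n$ is.
For the ramp $x(t)=t$ with $2\leq w=o(m)$, every centroid has oscillation $w-1\asymp wR/n_{\min}$, while the first term is negligible.

Next, we return to the setting of~\eqref{eq.old}.

\begin{theorem}
\label{thm.spectral}
Given a nonconstant timeseries $x$, extended by zero to $\mathbb{Z}$, put
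\[
\varepsilon:=\max_{h\in[w]}\frac{\sum_{t\in\mathbb{Z}}(x(t+h)-x(t))^2}{\|x-\overline x1\|_2^2}.
\]
Pad $x$ with $w-1$ zeros on each side, and apply spectral clustering to the windows.
\begin{itemize}
\item[(a)]
We have $\varepsilon\leq\beta/w$, and if $k=2$, then $\|P\hat\mu_i\|_2^2\leq\varepsilon^2\|\hat\mu_i-\mu\|_2^2$.
\item[(b)]
Let $n$, $R$, $E_\omega$, $\overline\omega$ and $\rho$ refer to the padded series, and put $\Delta:=\min_{i\neq j}\|\hat\mu_i-\hat\mu_j\|$.
For every $k$, $i$ and $\omega>0$,
\[
\|P\hat\mu_i\|\leq\varepsilon R+\frac{125\,\omega^2}{\Delta}+\frac{wR+2E_\omega}{2n_{\min}}.
\]
If $\varepsilon\leq1$ and $\overline\omega\leq\rho/2$, then $\Delta\geq\rho/(2\sqrt k)$ and $n_{\min}\geq n\rho^2/(16kR^2)$.
\end{itemize}
\end{theorem}

For a random walk, $\varepsilon$ is of order $w/m$, and so the estimate $w^3/m$ from~\eqref{eq.old} becomes $(w/m)^2$.
The next result shows that this is the true rate for $k$-means.
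We write $X=O_P(a)$ if $X/a$ is bounded in probability as $m\to\infty$, and $X\asymp_Pa$ if also $1/X=O_P(1/a)$.

\begin{theorem}
\label{thm.walk}
Fix $k$, let $x$ be simple random walk, and let $w=w(m)$ satisfy $2\leq w\leq m-k+1$.
Then the $k$-means centroids satisfy
\[
\max_i\osc(\mu_i)\asymp_P\frac{w}{\sqrt m}.
\]
\end{theorem}

Since $R\asymp_P\sqrt m$, the centroids are flat on the scale of the data if and only if $w=o(m)$.

The proofs use three lemmas.
The first compares $k$ clusters with $k-1$ clusters, a device that goes back at least to Pollard~\cite{Pollard}.

\begin{lemma}
\label{lem.size}
Suppose $\{v_s\}_{s\in[n]}$ has diameter at most $D>0$.
Given a unit vector $u$, define $\rho_u$ like $\rho$, but with $\langle v_s,u\rangle$ in place of $y_s$.
Then every optimal partition satisfies $\|c_i-c_j\|\geq2\rho_u/\sqrt k$ and $n_i\geq n\rho_u^2/(kD^2)$ for all $i\neq j$.
\end{lemma}

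\begin{proof}
Assume $\rho_u>0$, and merge $C_i$ with $C_j$.
For each of the resulting $k-1$ parts $T$, let $d_T$ be the mean absolute deviation of $\{\langle v_s,u\rangle\}_{s\in T}$ about its mean.
If $d_T>0$, then cutting at this mean splits $T$ into proportions $q$ and $1-q$ whose centroids differ by $d_T/(2q(1-q))$ in the direction $u$.
By~\eqref{eq.merge}, this saves at least $|T|d_T^2$.
Since $\sum_T|T|d_T\geq n\rho_u$, Cauchy--Schwarz gives $\sum_T|T|d_T^2\geq n\rho_u^2$, and so some split saves at least $n\rho_u^2/k$.
By optimality,
\[
\frac{n_in_j}{n_i+n_j}\|c_i-c_j\|^2\geq\frac{n\rho_u^2}{k}.
\]
To conclude, note that $\frac{n_in_j}{n_i+n_j}\leq\min\{n/4,n_i\}$ and $\|c_i-c_j\|\leq D$.
\end{proof}

In order to treat both clustering methods at once, we work under the following hypothesis:
\begin{equation}
\label{eq.H}
\text{the partition is optimal for $\{v_s\}$, where $\|v_s-y_su\|\leq\omega_s$ for all $s$ and $\|u\|=1$.}
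\end{equation}
For $k$-means, this holds with $v_s=x_s$ and $u=1$.
Let $a_i$ be the mean of $y_s$ over $C_i$, and put $\gamma:=\max_i\frac1{n_i}\sum_{s\in C_i}\omega_s$.
Then $\|c_i-a_iu\|\leq\gamma$, and since every point belongs to a nearest centroid,
\begin{equation}
\label{eq.near}
s\in C_j\quad\Longrightarrow\quad|y_s-a_j|\leq|y_s-a_l|+2(\omega_s+\gamma)\quad\text{for all }l.
\end{equation}
In the next two lemmas, we assume~\eqref{eq.H} and $a_1<\cdots<a_k$.
Put $g:=\min_i(a_{i+1}-a_i)$ and $\theta_i:=(a_i+a_{i+1})/2$, with $\theta_0:=-\infty$ and $\theta_k:=\infty$.
We first show that, apart from an end effect, only the windows near the edge of a cluster can bend its centroid.
The argument is a discrete relative of Tanaka's formula for local time.

\begin{lemma}
\label{lem.clip}
Let $B_i$ be the set of $s$ for which $\min\{|y_s-\theta_{i-1}|,|y_s-\theta_i|,g/2\}\leq\omega_s+\gamma$.
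Then
\[
n_i\osc(\mu_i)\leq wR+\sum_{s\in B_i}\omega_s.
\]
\end{lemma}

\begin{proof}
Let $\phi$ send each real number to the nearest point of $I:=[\theta_{i-1},\theta_i]$.
Fix $t'<t$ in $[w]$, and put
\[
p_s:=1_{C_i}(s)\big(x(s+t)-x(s+t')\big),
\qquad
q_s:=\phi(x(s+t))-\phi(x(s+t')).
\]
Both numbers lie between $0$ and $x(s+t)-x(s+t')$, and so $|p_s-q_s|\leq\omega_s$.

We claim that $p_s=q_s$ when $s\notin B_i$.
Let $d>\omega_s+\gamma$ denote the minimum in the definition of $B_i$.
If $y_s\in I$, then $|y_s-a_j|\geq|y_s-a_i|+2d$ for every $j\neq i$, and so $s\in C_i$ by~\eqref{eq.near}.
Moreover, every coordinate of $x_s$ lies in $I$, whence $p_s=q_s$.
If $y_s>\theta_i$, then $|y_s-a_i|\geq|y_s-a_{i+1}|+2d$, and so $s\notin C_i$.
Moreover, every coordinate of $x_s$ exceeds $\theta_i$, whence $p_s=q_s=0$.
The case $y_s<\theta_{i-1}$ is symmetric.

Finally, $\sum_sp_s=n_i(\mu_i(t)-\mu_i(t'))$, while the other sum telescopes:
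\[
\bigg|\sum_{s\in[n]}q_s\bigg|=\bigg|\sum_{j=t'}^{t-1}\Big(\phi(x(n+j))-\phi(x(j))\Big)\bigg|\leq wR.\qedhere
\]
\end{proof}

Next, we show that few windows are near an edge.
We apply Hartigan's transfer test~\cite{Hartigan,TV} to a whole set of points.
Levrard~\cite[Proposition~4]{Levrard} proved a related necessary condition on the mass near the cell boundaries of an optimal quantizer.

\begin{lemma}
\label{lem.margin}
If $1\leq i<k$ and $0<\delta\leq g/40$, then the set $S$ of all $s$ with $\omega_s+\gamma\leq\delta$ and $|y_s-\theta_i|\leq\delta$ satisfies
\[
|S|\leq\frac{40\,\delta}{g}\min\{n_i,n_{i+1}\}.
\]
\end{lemma}

\begin{proof}
Each $s\in S$ has $y_s\in[a_i,a_{i+1}]$, and $g>2\delta$, so~\eqref{eq.near} gives $S\subseteq C_i\cup C_{i+1}$.
Suppose $T:=S\cap C_i$ is nonempty, and let $\nu$ be the mean of $v_s$ over $T$.
For $s\in S$ and $j\in\{i,i+1\}$, we have $\|(v_s-c_j)-(\theta_i-a_j)u\|\leq2\delta$.
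Averaging shows that $\|\nu-c_i\|$ and $\|\nu-c_{i+1}\|$ are both within $2\delta$ of $(a_{i+1}-a_i)/2$.
In particular, $\nu\neq c_i$, and so $T\neq C_i$.
By~\eqref{eq.merge}, moving $T$ to $C_{i+1}$ changes the cost by
\[
\frac{|T|n_{i+1}}{n_{i+1}+|T|}\|\nu-c_{i+1}\|^2-\frac{|T|n_i}{n_i-|T|}\|\nu-c_i\|^2,
\]
which must be nonnegative.
With $\tau:=4\delta/g\leq1/10$, it follows that
\[
1+\frac{|T|}{\min\{n_i,n_{i+1}\}}
\leq\frac{1+|T|/n_{i+1}}{1-|T|/n_i}
\leq\Big(\frac{1+\tau}{1-\tau}\Big)^2
\leq1+5\tau.
\]
The same bound holds for $S\cap C_{i+1}$, and we add the two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.flat}]
We prove (a) assuming only~\eqref{eq.H}, with $\Delta:=\min_{i\neq j}\|c_i-c_j\|$.
Since $\osc$ is a seminorm,
\[
\osc(\mu_i)\leq\gamma\leq\omega+E_\omega/n_{\min}.
\]
This suffices if $E_\omega/n_{\min}\geq\omega$, so we may assume $\gamma\leq2\omega$.
It then also suffices if $\Delta\leq125\omega$, so we may assume $\Delta>125\omega$.
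Now $|a_i-a_j|\geq\Delta-2\gamma$ for $i\neq j$, and after relabeling, the lemmas apply with $g\geq\frac{121}{125}\Delta>120\omega$.
If $s\in B_i$ and $\omega_s\leq\omega$, then $\omega_s+\gamma\leq3\omega<g/2$, and so $y_s$ is within $3\omega$ of $\theta_{i-1}$ or $\theta_i$.
By Lemma~\ref{lem.margin} with $\delta=3\omega$, there are at most $240n_i\omega/g\leq250n_i\omega/\Delta$ such $s$.
Lemma~\ref{lem.clip} then gives
\[
n_i\osc(\mu_i)\leq wR+E_\omega+250n_i\omega^2/\Delta,
\]
which proves (a).
For (b), apply Lemma~\ref{lem.size} with $v_s=x_s$, $u=1$ and $D=R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.spectral}]
Put $d(h):=\sum_t(x(t+h)-x(t))^2$.
At most $m$ terms have both $t$ and $t+h$ in $[m]$, and at most $2h$ terms have exactly one.
Hence, $d(h)\leq mh^2\|x\|_{\operatorname{Lip}}^2+2h\|x\|_\infty^2$, and so $\varepsilon\leq\beta/w$.

Each row of the matrix of padded windows consists of $x$ and $w-1$ zeros.
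Thus $\mu=a1$ for some scalar $a$, as observed in~\cite{ALMZ}.
This gives $\|P\hat\mu_i\|\leq\|\hat\mu_i-\mu\|\leq R$, so we may assume $\varepsilon\leq1$.
Let $B$ be the matrix with columns $x_s-\mu$.
Its rows have a common squared Euclidean norm $V\geq\|x-\overline x1\|_2^2$, and rows $t$ and $t'$ have squared Euclidean distance $d(|t-t'|)$.
Therefore,
\[
BB^\top=V\big((1-\tfrac\varepsilon4)11^\top+N\big),
\]
where every entry of $N$ lies in $[-\frac\varepsilon4,\frac\varepsilon4]$, and so $\|N\|_\op\leq w\varepsilon/4$.
The top eigenvalue $\lambda$ of $BB^\top$ is then at least $wV(1-\frac\varepsilon2)\geq wV/2$.
A corresponding unit eigenvector $z$ satisfies $\lambda Pz=VPNz$, and so $\|Pz\|\leq\varepsilon/2$.
This proves (a), since $\hat\mu_i-\mu$ is a multiple of $z$ when $k=2$.

For (b), we may take $z$ in the range of $Q$.
Then $\|1-Q1\|\leq\|Pz\|\leq\varepsilon/2$, which implies $\|Q1\|\geq1/2$ and $\|PQ1\|\leq\varepsilon/2$.
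Since $\|x_s-y_s1\|\leq\omega_s/2$, hypothesis~\eqref{eq.H} holds with $v_s=Qx_s/\|Q1\|$ and $u=Q1/\|Q1\|$, and furthermore, $\|c_i-c_j\|\geq\|\hat\mu_i-\hat\mu_j\|$.
Writing $\mu_i-\mu=(a_i-a)1+P\mu_i$ gives
\[
\|P\hat\mu_i\|\leq|a_i-a|\,\|PQ1\|+\|P\mu_i\|\leq\varepsilon R+\tfrac12\osc(\mu_i),
\]
and the previous proof bounds $\osc(\mu_i)$.
Finally, $\langle Qx_s,u\rangle$ is within $\omega_s/2$ of $\|Q1\|y_s$.
If $\overline\omega\leq\rho/2$, then Lemma~\ref{lem.size} applies to $\{Qx_s\}$ with $D=R$ and $\rho_u\geq(\rho-\overline\omega)/2\geq\rho/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.walk}]
Write $Z_j:=x(j)-x(j-1)$.
For the lower bound, $\mu$ is a convex combination of the $\mu_i$, and so
\[
\max_i\osc(\mu_i)\geq|\mu(w-1)-\mu(0)|=\Big|\sum_jb_jZ_j\Big|,
\qquad
b_j:=\frac{|\{s\in[n]:s<j<s+w\}|}{n}.
\]
We have $\sum_jb_j=w-1$, so $\sum_jb_j^2\geq(w-1)^2/m$.
Also, $b_j\leq\min\{n,w-1\}/n\leq2(w-1)/m$.
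By Lindeberg's central limit theorem, $\sum_jb_jZ_j/(\sum_jb_j^2)^{1/2}$ is asymptotically standard normal, and the lower bound follows.

For the upper bound, we may pass to a subsequence on which $w/m$ converges.
If the limit is positive, then $\osc(\mu_i)\leq R=O_P(\sqrt m)$ suffices, so assume $w=o(m)$.
Doob's inequality gives $\E\omega_s^4=O(w^2)$.
We also use the classical fact that the largest number $L$ of visits to a single site is $O_P(\sqrt m)$, which follows from the invariance principle for local time~\cite[Chapter~10]{Revesz}.
If $|A|<k$, then at most $n/2$ of the values $x(s)$ lie within $r:=\frac{n}{4kL}-\frac12$ of $A$.
Hence $\rho\geq r/2-\overline\omega$, and so $1/\rho=O_P(m^{-1/2})$.
Theorem~\ref{thm.flat}(b), together with $\gamma\leq n\overline\omega/n_{\min}$ and $g\geq\Delta-2\gamma$, gives
\[
n/n_{\min}=O_P(1),\qquad\gamma=O_P(\sqrt w),\qquad1/g=O_P(m^{-1/2}).
\]
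By Lemma~\ref{lem.clip}, it remains to show for each fixed $K$ that $\sum_{s\in B_i}\omega_s=O_P(w\sqrt m)$ on the event $\gamma\leq K\sqrt w\leq g/4$.

The indices with $\omega_s\geq g/4$ contribute at most $\frac4g\sum_s\omega_s^2=O_P(w\sqrt m)$.
For every other $s\in B_i$, the value $x(s)$ is within $2\omega_s+K\sqrt w$ of $\theta_{i-1}$ or $\theta_i$.
Rounding these two thresholds to multiples of $\sqrt w$ shows that such indices contribute at most $2\sqrt w\max_{z\in\mathbb{Z}}\sum_sY_s(z)$, where
\[
Y_s(z):=\xi_s\cdot1\big\{|x(s)/\sqrt w-z|\leq\xi_s\big\},
\qquad
\xi_s:=2\omega_s/\sqrt w+K+1.
\]
The variable $\xi_s$ has bounded fourth moment and is independent of $\mathcal{F}_s:=\sigma(Z_1,\ldots,Z_s)$.
Thus, uniformly in $z$,
\[
\sum_s\E[Y_s(z)\mid\mathcal{F}_s]
\leq\sum_s\frac{\E[\xi_s(1+\xi_s^2)]}{1+(x(s)/\sqrt w-z)^2}
=O(L\sqrt w)=O_P(\sqrt{wm}).
\]
The differences $M_s(z):=Y_s(z)-\E[Y_s(z)\mid\mathcal{F}_s]$ are $\mathcal{F}_{s+w-1}$-measurable, and so they are orthogonal at lags $w$ and larger.
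Therefore,
\[
\E\max_z\Big(\sum_sM_s(z)\Big)^2
\leq2w\sum_s\sum_z\E Y_s(z)^2
\leq2w\sum_s\E[\xi_s^2(2\xi_s+1)]
=O(wm).
\]
Altogether, $\max_z\sum_sY_s(z)=O_P(\sqrt{wm})$, as required.
\end{proof}

\section{A dominant frequency makes every centroid sinusoidal}

Add Gaussian white noise of variance $\sigma^2$ to a sine wave of period $w$ and amplitude $b$.
Theorem~2 in~\cite{ALMZ} gives sinusoidal spectral centroids for $k=3$, provided $|b|$ is large compared to $\sigma$.
However, the wave is confined to two dimensions while the noise is spread over $w$ of them, and so a much fainter wave ought to suffice.
To capture this, we measure the noise in operator norm, as in~\cite{KK,AS}.

\begin{theorem}
\label{thm.sine}
For each $k$, there is a constant $K_k$ with the following property.
Suppose $w\geq\max\{k,3\}$, $n$ is a multiple of $w$, and
\[
x(t)=a+b\sin\frac{2\pi(t-c)}{w}+e(t),
\]
where $b\neq0$ and $e$ is arbitrary.
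Let $H$ be the $w\times n$ matrix of windows of $e$, and let $V$ be the span of $\cos\frac{2\pi\cdot}{w}$ and $\sin\frac{2\pi\cdot}{w}$.
Then every $k$-means centroid satisfies
\[
\dist(\mu_i-\mu,V)\leq K_k\frac{\|H\|_\op}{|b|\sqrt{nw}}\,\|\mu_i-\mu\|.
\]
If $k\geq3$, the same holds for the spectral centroids $\hat\mu_i$.
\end{theorem}

The crude estimate $\|H\|_\op\leq\sqrt w\|e\|_2$ recovers the rate in~\cite{ALMZ} up to a constant, now for every $k$.
Since $H$ is a Hankel matrix, we also have $\|H\|_\op\leq\max_{|\zeta|=1}|\sum_te(t)\zeta^t|$.
For white noise, this maximum is $O_P(\sigma\sqrt{m\log m})$ by the Salem--Zygmund inequality, and so the centroids are sinusoidal as soon as $|b|\gg\sigma\sqrt{(\log m)/w}$.

We start with the noiseless problem.

\begin{lemma}
\label{lem.circle}
For each $k$, there is $\delta>0$ with the following property.
Take $n$ points equally distributed among the vertices of a regular $w$-gon on the unit circle, where $w\geq\max\{k,3\}$.
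If a partition has cost within $\delta n$ of optimal, then each cluster has size $n_i\geq\delta n$ and centroid $\alpha_i$ with $\|\alpha_i\|\geq\delta$.
\end{lemma}

\begin{proof}
Otherwise, take counterexamples with $\delta\to0$.
Along a subsequence, $w$ is constant or tends to infinity, each $\alpha_j$ converges to some $\alpha_j^*$, and some fixed $i$ has $n_i/n\to0$ or $\alpha_i^*=0$.
The empirical measures converge to the uniform measure $\pi$ on a regular polygon or on the circle.
The corresponding integrals of $\min_j\|z-c_j\|^2$ converge uniformly over $c_1,\ldots,c_k$ in the unit disk, and so $(\alpha_j^*)_j$ minimizes $\int\min_j\|z-c_j\|^2d\pi(z)$.

The support of $\pi$ has at least $k$ points, so $k-1$ centers cannot attain this minimum.
This rules out $n_i/n\to0$, and so $\alpha_i^*=0$.
It also shows that the nearest-center cells $S_j$ (with ties broken by index) have positive measure, and by minimality, their means are the $\alpha_j^*$.
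The minimum therefore equals $1-\sum_j\pi(S_j)\|\alpha_j^*\|^2$.
Among sets of a given measure, arcs have the longest mean, as one sees by maximizing the component of the mean in a fixed direction.
Moreover, a proper arc has nonzero mean.
Replacing the cells by consecutive arcs of the same measures thus strictly lowers the cost, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sine}]
Rescale so that $|b|=\sqrt2$, and let $A$ be the matrix of windows of the sine term.
Its columns are unit vectors that are equally distributed on a regular $w$-gon in $V$, and they sum to zero.
The centered data matrix is $B=A+H(I-\frac1n11^\top)$.
If $k\geq3$, then $\|B-QB\|_\op=\sigma_k(B)\leq\|H\|_\op$, since $A$ has rank $2$.
For either method, we are therefore optimally partitioning the columns of a matrix $A+N$ with $\|N\|_\op\leq2\|H\|_\op=:\epsilon\sqrt{nw}$.
The centroids $c_i$ of these columns are $\mu_i-\mu$ or $\hat\mu_i-\mu$, respectively.

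Given a partition, let $\Pi$ be the orthogonal projection onto the vectors in $\mathbb{R}^n$ that are constant on each cluster.
The cost for the columns of a matrix $Y$ is $(\|Y\|_F^2-\|Y\Pi\|_F^2)/w$, and $\|N\Pi\|_F\leq\sqrt k\|N\|_\op$.
Our partition thus maximizes $\|A\Pi\|_F/\sqrt{nw}\in[0,1]$ to within $2\sqrt k\epsilon$, and so its cost for $A$ is within $4\sqrt k\epsilon n$ of optimal.
Take $\delta$ from Lemma~\ref{lem.circle}, and put $\epsilon_0:=\min\{\delta/(4\sqrt k),\delta^{3/2}/2\}$.
If $\epsilon\leq\epsilon_0$, then the centroids $\alpha_i\in V$ of the columns of $A$ satisfy $\|\alpha_i\|\geq\delta$ and
\[
\|c_i-\alpha_i\|\leq\frac{\|N\|_\op}{\sqrt{wn_i}}\leq\frac{\epsilon}{\sqrt\delta}\leq\frac\delta2.
\]
Hence, $\dist(c_i,V)\leq2\delta^{-3/2}\epsilon\|c_i\|\leq(\epsilon/\epsilon_0)\|c_i\|$.
This last bound is trivial when $\epsilon>\epsilon_0$.
\end{proof}

\section{Only the largest windows guarantee interval clusters}

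Let $x(t)=Z_1+\cdots+Z_t$, where the steps are independent with $\E Z_j=0$, $\E Z_j^2=1$ and $\E Z_j^4\leq M$.
In the simulations of~\cite{ALMZ}, long windows of a random walk often cluster into intervals of time, and Theorem~3 in~\cite{ALMZ} shows that balanced intervals minimize the expected cost.
Since there are exponentially many competing partitions, this leaves open what happens for an actual walk.

\begin{theorem}
\label{thm.interval}
Apply $k$-means to the windows of this walk.
\begin{itemize}
\item[(a)]
There are absolute constants $c,C>0$ such that for every $\tau\in(0,c]$, with probability at least
\[
1-\frac{CMk^2}{\tau^4}\cdot\frac nw,
\]
every optimal partition consists of intervals with $|n_i-n/k|\leq1+3\tau n/k$.
\item[(b)]
Fix $k$ and $M$, suppose $w/m\to\alpha$ as $m\to\infty$, and let $p_m$ be the probability that some optimal partition consists of intervals.
Then $p_m\to1$ if $\alpha=1$, $\limsup p_m<1$ if $0<\alpha<1$, and $p_m\to0$ if $\alpha=0$.
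\end{itemize}
\end{theorem}

Part (a) rests on the near-orthonormality of the increments $z_s:=x_{s+1}-x_s$, which we measure by
\[
\eta:=\max_{s,I}\bigg|\sum_{u\in I}\langle z_s,z_u\rangle-1_I(s)\bigg|,
\]
where $s\in[n-1]$ and $I$ ranges over the intervals in $[n-1]$.
One lemma shows that $\eta$ is small, and another shows that this forces intervals.
The implied constants in both are absolute.

\begin{lemma}
\label{lem.gram}
$\E\eta^2=O(Mmn/w^2)$.
\end{lemma}

\begin{proof}
The diagonal term $w(\|z_s\|^2-1)$ is a difference of two partial sums of $\sum_j(Z_j^2-1)$.
By Doob's inequality, its maximum absolute value has second moment $O(Mm)$.
The terms with $u\neq s$ form a signed combination of at most two sums $\sum_{h=1}^\ell\langle z_s,z_{s\pm h}\rangle$ with $\ell\leq n$.
By reversing time, it suffices to treat the minus sign.
Put $Z_j:=0$ for $j\notin\{1,\ldots,m-1\}$, and for intervals $J$ and $J'$ of positive integers, define
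\[
\Gamma(J,J'):=\sum_{j\in J}Z_j\sum_{h\in J'}Z_{j-h}.
\]
Then $w\sum_{h=1}^\ell\langle z_s,z_{s-h}\rangle=\Gamma(\{s+1,\ldots,s+w\},\{1,\ldots,\ell\})$.
By the inequalities of Burkholder~\cite{Burkholder} and Minkowski, martingale differences satisfy $\|\sum_jd_j\|_{L^4}^2=O(\sum_j\|d_j\|_{L^4}^2)$.
Applying this to the outer sum and then the inner sum gives $\|\Gamma(J,J')\|_{L^4}=O(\sqrt{M|J||J'|})$.

Round $m$ and $n$ up to powers of two $m'$ and $n'$.
There are $2^{i+j}$ dyadic rectangles of shape $2^{-i}m'\times2^{-j}n'$, and so the maximum of $|\Gamma|$ over these has $L^4$ norm
\[
2^{(i+j)/4}\cdot O\big(\sqrt{Mmn\,2^{-i-j}}\big)=O\big(2^{-(i+j)/4}\sqrt{Mmn}\big).
\]
Every rectangle $J\times J'$ is a disjoint union of dyadic rectangles, with at most four of each shape.
Summing over $i,j\geq0$ gives $\|\max_{J,J'}|\Gamma|\|_{L^4}=O(\sqrt{Mmn})$.
\end{proof}

\begin{lemma}
\label{lem.rigid}
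There is an absolute constant $c>0$ such that if $0<\tau\leq c$ and $\eta\leq\tau^2/k$, then every optimal partition consists of intervals with $|n_i-r|\leq1+3\tau r$, where $r:=n/k$.
\end{lemma}

\begin{proof}
Put $D(s,v):=\|x_s-x_v\|^2$, and note that $D(s+1,v)-D(s,v)=\langle z_s,(x_{s+1}-x_v)+(x_s-x_v)\rangle$.
Expanding differences of windows into increments gives
\begin{equation}
\label{eq.D}
\big|D(s,v)-|s-v|\big|\leq\eta|s-v|,
\qquad
\big|D(s+1,v)-D(s,v)-(2\cdot1\{v\leq s\}-1)\big|\leq2\eta.
\end{equation}

We first show that the clusters are nearly intervals, by refining the computation behind Theorem~3 in~\cite{ALMZ}.
Let $X_i$ be uniform on $C_i$, with distribution function $F_i$, and put $G_i:=\sum_{u\in[n]\setminus C_i}F_i(u)(1-F_i(u))$.
The distance between two members of $C_i$ is the difference of their ranks plus the number of nonmembers between them, and so
\[
J:=\sum_i\frac1{n_i}\sum_{s,v\in C_i}|s-v|=\frac13\Big(\sum_in_i^2-k\Big)+2\sum_in_iG_i.
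\]
Balanced intervals give a value $J^*\leq kr^2/3$.
By~\eqref{eq.D}, the cost of any partition lies between $(1-\eta)J/2$ and $(1+\eta)J/2$, so an optimal one has $J-J^*\leq\frac{2\eta}{1-\eta}J^*\leq\tau^2r^2$.
Put $d:=\max_in_i-\min_in_i$.
Evening out the largest and smallest sizes lowers $\sum_in_i^2$ by at least $(d^2-1)/2$, and balanced sizes minimize this sum.
Hence,
\[
\frac{d^2-1}6\leq\tau^2r^2,\qquad2\sum_in_iG_i\leq\tau^2r^2.
\]
The first inequality gives the claimed sizes.
If $C_i$ is not an interval, then $2n_iG_i\geq2(n_i-1)/n_i\geq1$, and so we are done if $\tau r<1$.
From now on, assume $\tau r\geq1$, so that $|n_i-r|\leq4\tau r$ and $G_i\leq\tau^2r$.

Let $q_i$ be the $\lceil n_i/2\rceil$th smallest member of $C_i$, and relabel so that $q_1<\cdots<q_k$.
Slide the members of $C_i$ toward $q_i$ until they form an interval.
The average displacement is $\sum_{u\notin C_i}\min\{F_i(u),1-F_i(u)\}\leq2G_i$.
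We may therefore couple $X_i$ with a variable $U$, uniform on $[-r/2,r/2]$, so that $\E|X_i-q_i-U|=O(\tau r)$.
Letting $\Phi$ be the distribution function of $U$, Markov's inequality at level $\sqrt\tau r$ gives $F_i(u)=\Phi(u-q_i)+O(\sqrt\tau)$ for all real $u$.
In particular, $(1-O(\sqrt\tau))r$ members of $C_i$ lie within $r/2$ of $q_i$.
Since the clusters are disjoint, $q_{i+1}-q_i\geq r/2$ when $c$ is small.

It remains to rule out stray points.
With $X_i'$ an independent copy of $X_i$, put
\[
f_i(s):=\|x_s-\mu_i\|^2=\E D(s,X_i)-\tfrac12\E D(X_i,X_i'),
\qquad
\psi(z):=\E|z-U|-\tfrac r6.
\]
The coupling, the estimates~\eqref{eq.D}, and the bound $\eta n\leq\tau^2r$ together give
\[
f_i(s)=\psi(s-q_i)+O(\tau r),
\qquad
f_i(s+1)-f_i(s)=2\Phi(s-q_i)-1+O(\sqrt\tau).
\]
If $s\leq q_i$ and $j>i$, then $|s-q_j|\geq|s-q_i|+r/2$.
Since $\psi$ is even and convex,
\[
f_j(s)-f_i(s)\geq\psi(r/2)-\psi(0)-O(\tau r)=r/4-O(\tau r)>0,
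\]
and so $s\notin C_j$.
Likewise, $s\notin C_j$ if $s\geq q_i$ and $j<i$.
Thus, the indices up to $q_1$ lie in $C_1$, those from $q_k$ onward lie in $C_k$, and those in $[q_i,q_{i+1}]$ lie in $C_i\cup C_{i+1}$.
On this last range, $\Phi(s-q_i)-\Phi(s-q_{i+1})\geq1/2$, so $f_i-f_{i+1}$ is strictly increasing.
It is nonpositive on $C_i$ and nonnegative on $C_{i+1}$, and so the members of $C_i$ come first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.interval}]
Part (a) is vacuous unless $w\geq n$, in which case $m\leq2w$, and it follows from Lemmas~\ref{lem.gram} and~\ref{lem.rigid} by Markov's inequality.
This also settles (b) for $\alpha=1$.
For the other cases, divide $x$ by $\sqrt m$.
The fourth moment bound implies Lindeberg's condition, and so by the invariance principle, the interpolated path $t\mapsto x(mt)$ converges in distribution to Brownian motion $W$ in $C[0,1]$.

Suppose $0<\alpha<1$.
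Take a large $K$ such that $K\alpha$ is an integer, and put $h(t):=\sin(2\pi Kt/m)$.
Wiener measure charges every uniform neighborhood of a continuous path that starts at $0$.
Hence, for large $m$, the event $\|x-h\|_\infty<1/K$ has probability bounded away from zero.
We show that it excludes intervals.
Optimal partitions maximize $\Psi:=\frac1n\sum_in_i\|\mu_i\|^2$.
The sum of $h$ over any interval is $O(m/K)$, and so the same holds for $x$.
A partition into intervals therefore has $n_i\|\mu_i\|=O(m/K)$ and $\|\mu_i\|\leq2$, and so $\Psi=O(k/((1-\alpha)K))$.
On the other hand, let $S$ consist of all $s\in[n]$ for which $Ks/m$ is within $1/100$ of an integer.
For large $K$ and then large $m$, we have $n/100\leq|S|\leq n/2$.
Each window indexed by $S$ is within $2\pi/100+1/K\leq1/10$ of $(h(t))_{t\in[w]}$, whose norm tends to $1/\sqrt2$.
Any partition that has $S$ as a cluster thus has $\Psi\geq1/400$, and this beats every partition into intervals when $K$ is large.

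Finally, suppose $\alpha=0$ and $\limsup p_m>0$.
By Skorokhod's representation theorem, we may assume that the paths converge uniformly to $W$ almost surely.
With positive probability, infinitely many $m$ admit an optimal partition into intervals, and we work on this event.
Since $w=o(m)$, the window $x_s$ approaches the constant $W(s/m)$, uniformly in $s$.
Hence $R$ stays bounded, and $\rho\to\min_{|A|=k-1}\int_0^1\dist(W(t),A)\,dt$, which is positive because $W$ is continuous and almost surely nonconstant.
By Theorem~\ref{thm.flat}(b), both $\Delta$ and $n_{\min}/n$ stay bounded away from zero.
Along a subsequence, the first two clusters then rescale to $[0,t_1]$ and $[t_1,t_2]$ with $0<t_1<t_2\leq1$, and their centroids approach distinct constants $b_1$ and $b_2$.
Every window belongs to a nearest centroid, so $W-(b_1+b_2)/2$ is nonpositive on one of these intervals and nonnegative on the other.
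That is, one of $f=\pm W$ satisfies $f(t)\leq f(t_1)\leq f(t')$ whenever $0\leq t\leq t_1\leq t'\leq t_2$.
Dvoretzky, Erd\H{o}s and Kakutani~\cite{DEK} proved that, almost surely, Brownian motion has no such local point of increase (see also~\cite[Section~5.2]{MP}).
This is a contradiction.
\end{proof}

\section{Discussion}

We have established all three phenomena from~\cite{ALMZ} for the actual $k$-means optimum and for any number of clusters.
In particular, Theorems~\ref{thm.flat}, \ref{thm.spectral} and~\ref{thm.sine} answer the question in~\cite{ALMZ} about larger $k$ in the two settings that prompted it.
For arbitrary data with centered matrix $B$, Lemma~\ref{lem.size} gives a first-order answer: each optimal centroid is within Euclidean distance $\sigma_{r+1}(B)/\sqrt{n_i}\leq\sigma_{r+1}(B)(D/\rho_u)\sqrt{k/n}$ of the $r$-dimensional principal affine subspace.
Two matters remain unresolved.

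First, our rates are sharp for fixed $k$, but we have not optimized the dependence on $k$, and the constant in Theorem~\ref{thm.sine} comes from a compactness argument.
Can the factor $k^2$ be removed from Theorem~\ref{thm.interval}(a)?

Second, our results concern global optima, whereas in practice one runs Lloyd's algorithm.
The proof of Theorem~\ref{thm.flat}(a) only requires that no transfer of points from one cluster to another lowers the cost, but a fixed point of Lloyd's algorithm need not pass this test.
Are its typical outputs also flat to second order?

\begin{thebibliography}{99}

\bibitem{ALMZ}
B.\ Alexeev, W.\ Luo, D.\ G.\ Mixon, Y.\ X Zhang,
On the clustering behavior of sliding windows,
arXiv:2503.14393 (2025).

\bibitem{AS}
P.\ Awasthi, O.\ Sheffet,
Improved spectral-norm bounds for clustering,
APPROX--RANDOM 2012.

\bibitem{Burkholder}
D.\ L.\ Burkholder,
Distribution function inequalities for martingales,
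Ann.\ Probab.\ 1 (1973) 19--42.

\bibitem{DEK}
A.\ Dvoretzky, P.\ Erd\H{o}s, S.\ Kakutani,
Nonincrease everywhere of the Brownian motion process,
Proc.\ Fourth Berkeley Symp.\ Math.\ Statist.\ Probab., vol.\ II (1961) 103--116.

\bibitem{FHN}
R.\ Fujimaki, S.\ Hirose, T.\ Nakata,
Theoretical analysis of subsequence time-series clustering from a frequency-analysis viewpoint,
SDM 2008.

\bibitem{Hartigan}
J.\ A.\ Hartigan,
Clustering Algorithms,
Wiley, 1975.

\bibitem{Ide}
T.\ Id\'e,
Why does subsequence time-series clustering produce sine waves?,
PKDD 2006.

\bibitem{KL}
E.\ Keogh, J.\ Lin,
Clustering of time-series subsequences is meaningless: Implications for previous and future research,
Knowl.\ Inf.\ Syst.\ 8 (2005) 154--177.

\bibitem{KK}
A.\ Kumar, R.\ Kannan,
Clustering with spectral norm and the $k$-means algorithm,
FOCS 2010.

\bibitem{Levrard}
C.\ Levrard,
Quantization/clustering: When and why does $k$-means work?,
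arXiv:1801.03742 (2018).

\bibitem{MNW}
D.\ G.\ Mixon, T.\ Needham, N.\ Willey,
Certifiably correct Fr\'echet means in orbit spaces,
arXiv:2610.24191 (2026).

\bibitem{MP}
P.\ M\"orters, Y.\ Peres,
Brownian Motion,
Cambridge University Press, 2010.

\bibitem{Pollard}
D.\ Pollard,
Strong consistency of $k$-means clustering,
Ann.\ Statist.\ 9 (1981) 135--140.

\bibitem{Revesz}
P.\ R\'ev\'esz,
Random Walk in Random and Non-Random Environments,
2nd ed., World Scientific, 2005.

\bibitem{TV}
M.\ Telgarsky, A.\ Vattani,
Hartigan's method: $k$-means clustering without Voronoi,
AISTATS 2010.

\end{thebibliography}

\end{document}
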